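# Source Redundancy and the Cost of Recycling Keys in a Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Sharma showed that, by using old messages as keys, recent messages can be kept secret at the Shannon capacity of a wiretap channel. Their messages are independent and uniform, and the eavesdropper has no prior information about them. We study what key recycling costs without these assumptions.

First let the source be an unknown member of any class whose conditional probabilities are within a constant factor of each other. We require the newest message to be hidden in a maximal correlation sense. For every slot-by-slot scheme, the initial key, the secrecy supplied by the channel and a Fano term must together be nearly the minimax redundancy of the class. The bound is uniform in the horizon. For error-free schemes on a noiseless channel with no rate limit, the redundancy is also essentially the least possible leakage about the key.

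Next we find the sliding-window secrecy capacity of a degraded channel with positive secrecy capacity, for a memoryless source and eavesdropper side information with no common part. Finally we consider an unknown memoryless source with $d$ parameters and probabilities bounded below, on a channel with zero secrecy capacity. To run forever with small leakage and error probability $\delta$, about $d\log(1/\delta)$ key bits are necessary. They suffice on a noiseless channel with no rate limit.

**Index Terms:** Wiretap channel, key buffer, minimax redundancy, universal coding, side information.

## 1. Introduction

Wyner [1] showed that channel noise can hide a message from an eavesdropper (Eve), at the price of lowering the rate from the capacity $C$ to the secrecy capacity $C_s$. Shah and Sharma [2], following [3], recover the lost rate when only recent messages need protection. The transmitter (Alice) and the receiver (Bob) store old messages in a buffer and use them as keys, so very little fresh secrecy is drawn from the channel.

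Their argument needs independent uniform messages. Real traffic has statistics that Alice and Bob know only in part, and Eve may know them better. She can then test guesses of the key against her knowledge. Shannon [4] already warned that his ideal ciphers must be closely matched to the source. We ask how much fresh secrecy any scheme needs in this situation.

Secure multiplex coding [5] also attains $C$ by protecting messages individually, and it is extended to dependent, non-uniform messages in [6]. Short keys for messages of high entropy are studied in [7] and [8], and under a maximal correlation criterion in [9]. The lower bounds in [8] and [9] concern, respectively, all sources of a given min-entropy and the uniform source. Zero-delay encryption of a known source with perfect secrecy is treated in [10].

The closest work on unknown sources is by Ryabko [11], [12]. He encrypts a single block with a key whose length is essentially the worst-case redundancy of a universal code. These are upper bounds. The obstacle to a converse is that Eve already knows the source law, so the transmissions are free to reveal it.

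In this paper we prove a converse for slot-by-slot schemes and every class $\mathcal P$ of sources whose conditional probabilities are within a factor $1/\alpha$ of each other. Suppose the newest message is hidden up to correlation $\rho$. Then over $T$ slots the initial key, the secrecy supplied by the channel and a Fano term add up to at least
$$\bigl(1-4(\rho/\alpha)^{2/3}\bigr)R_T(\mathcal P),$$
where $R_T$ is the minimax redundancy. No parametric form, stationarity or finite memory is assumed. For error-free schemes on a noiseless channel with no rate limit, the least worst-case leakage about the key lies between this bound and $R_T$.

We then return to the sliding-window criterion of [2]. Let a memoryless source $S$ be correlated with side information $E$ at Eve, with no common part. On a degraded channel with $C_s>0$, the capacity in source letters per channel use is
$$\max_{p(x)}\min\left\{\frac{I(X;Y)}{H(S)},\ \frac{I(X;Y)-I(X;Z)}{I(S;E)}\right\}.$$
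Thus the channel must supply secrecy equal to what Eve already knows. The capacities of [2] and [1] arise at the two extremes of this formula. A key rate of the form $I(S;E)$ appears earlier in the work of Schieler and Cuff [13], for block codes on a noiseless link with causal disclosure.

Lastly we consider an unknown memoryless source on a noiseless channel with no rate limit. Occasional decoding errors allow a finite buffer to last forever, and we find the leading term of its size for small leakage.

Section 2 gives the model. Section 3 treats arbitrary classes, Section 4 treats side information, and Section 5 treats finite buffers. Section 6 concludes, and Section 7 contains the lemmas.

We write $A^k=(A_1,\dots,A_k)$ and $A_j^k=(A_j,\dots,A_k)$. Information is in bits unless nats are specified, $h$ is the binary entropy, and $\|A\|_q=(\mathbb E|A|^q)^{1/q}$ for a random variable $A$.

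## 2. Channel Model and Problem Statement

The channel $p(y,z|x)=p(y|x)p(z|y)$ is memoryless, with finite alphabets. Bob observes $Y$ and Eve observes $Z$. We have
$$C=\max_{p(x)}I(X;Y),\qquad C_s=\max_{p(x)}[I(X;Y)-I(X;Z)]=\max_{p(x)}I(X;Y|Z).$$
The *noiseless channel* is the case $X=Y=Z$ with at least two letters. It has $C_s=0$.

There are $T\le\infty$ slots of $n$ channel uses each. The input and output blocks of slot $k$ are $X_k,Y_k,Z_k$. A message $W_k$ from a finite set $\mathcal W$ arrives at the start of slot $k$. The law $P$ of the messages belongs to a class $\mathcal P$. Alice and Bob know only $\mathcal P$, while Eve knows $P$ and the scheme.

### A. Encoder

The buffer initially holds a key $K$ of $B\ge0$ uniform bits, independent of the source. The block $X_k$ is any function of $K$, $W^k$ and Alice's private randomness. This covers every way of storing and reusing messages and keys, including that of [2].

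### B. Decoder

At the end of slot $k$, Bob computes $\widehat W_k$ from $(K,Y^k)$. The scheme has *error $\delta$* if $\Pr(\widehat W_k\ne W_k)\le\delta$ for all $k\le T$ and all $P\in\mathcal P$. We take $0\le\delta\le1/2$.

### C. Secrecy and redundancy

The criterion of [2] bounds the *window leakage* $I(W_{k-N}^k;Z^k)$ for a fixed $N$. We use it in Sections 4 and 5. For arbitrary classes we use a sequential form of the criterion of [9].

**Definition 2.1.** Let $0<\rho<1$. A scheme is *$\rho$-secret* if, under every $P\in\mathcal P$ and for every $k\le T$,
$$\bigl\|\mathbb E[f\mid Z^k]\bigr\|_2\le\rho\|f\|_2\quad\text{whenever } f=f(W^k)\text{ and }\mathbb E[f\mid W^{k-1}]=0. \tag{1}$$

Such an $f$ is a fair bet on the newest message, with stakes that may depend on older messages. Only the outputs received so far appear in (1).

**Definition 2.2.** Let $0<\alpha\le1$. The class $\mathcal P$ is *$\alpha$-regular* if its members have a common support on which $P(w_k|w^{k-1})\ge\alpha P'(w_k|w^{k-1})$ for all $k$ and all $P,P'\in\mathcal P$.

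This holds, for example, if all conditional probabilities are at least $\alpha$. For finite $T$, the minimax redundancy and the worst-case redundancy [14] are
$$R_T=\min_Q\sup_{P\in\mathcal P}D(P\|Q),\qquad R_T^*=\log\sum_{w^T}\sup_{P\in\mathcal P}P(w^T).$$
The redundancy–capacity theorem (see [15]) states that
$$R_T=\sup I(\Theta;W^T). \tag{2}$$
Here $\Theta$ ranges over finitely supported random indices of members of $\mathcal P$, and $W^T$ has law $P_\Theta$ given $\Theta$.

## 3. Key Consumption for an Arbitrary Class of Sources

**Theorem 3.1.** *Let $T<\infty$, let $\mathcal P$ be $\alpha$-regular, and put $\eta=4(\rho/\alpha)^{2/3}$.*

*(a) Every $\rho$-secret scheme with error $\delta$ satisfies*
$$B+nTC_s+T\bigl(h(\delta)+\delta\log|\mathcal W|\bigr)\ge(1-\eta)R_T .$$

*(b) On the noiseless channel, every $\rho$-secret scheme with error $0$ satisfies*
$$\sup_{P\in\mathcal P}I_P(K;Z^T)\ge(1-\eta)R_T .$$

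**Proof.** Assume $\eta<1$, since otherwise there is nothing to prove. Fix $\Theta$ as in (2) and let
$$R=I(\Theta;W^T),\qquad F=I(\Theta;Z^T),\qquad J=\sum_{k=1}^T I(W^{k-1};Z_k|Z^{k-1}).$$
The main step is Lemma 1, which gives
$$F\le J+\eta R. \tag{3}$$
In words, almost everything the outputs reveal about the source law must be matched by information about earlier messages. Since $\Theta-W^T-Z^T$ is a Markov chain, $I(\Theta;W^T|Z^T)=R-F$. Hence
$$J+I(\Theta;W^T|Z^T)\ge(1-\eta)R. \tag{4}$$

For (a), sum the identity
$$H(W^k|Z^k)-H(W^{k-1}|Z^{k-1})=H(W_k|W^{k-1},Z^k)-I(W^{k-1};Z_k|Z^{k-1})$$
over $k$. The left side of (4) is then at most
$$J+H(W^T|Z^T)=\sum_k H(W_k|W^{k-1},Z^k)\le\sum_k I(W_k;K,Y^k|W^{k-1},Z^k)+\sum_kH(W_k|\widehat W_k).$$
By Lemma 2, the first sum on the right is at most $B+nTC_s$. Fano's inequality bounds the second. Now take the supremum in (2).

For (b), $W^k$ is a function of $(K,Z^k)$ for every $k$. Therefore $J\le I(K;Z^T)$ and $I(\Theta;W^T|Z^T)\le I(\Theta;K|Z^T)$. Since $K$ is independent of $\Theta$, these two bounds add up to $I(K;Z^T|\Theta)$, which is at most $\sup_PI_P(K;Z^T)$. Apply (4) and (2). ∎

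The matching upper bound uses a form of the random cipher of Shannon [4] and Hellman [16]. The role of $R_T^*$ in it follows Ryabko [12].

**Theorem 3.2.** *Let $T<\infty$, let $\mathcal P$ be any class, and let the channel be noiseless with $n$ sufficiently large. For every $\rho$ there is a $\rho$-secret scheme with error $0$ and $\sup_PI_P(K;Z^T)\le R_T$. There is also one with*
$$B=\lceil R_T^*+2\log(6/\rho)\rceil,\qquad \sup_PI_P(K;Z^T)\le R_T+1 .$$

**Proof.** Fix a law $Q$ on $\mathcal W^T$ and let $m=2^B$. Alice sends $m$ parallel streams. Stream number $K$ carries the true messages, and the others are independent decoys drawn from $Q$. Bob reads stream $K$. We call this the *decoy scheme*. Comparing the law of $Z^T$ given $K$ with $Q^{\otimes m}$ gives
$$I_P(K;Z^T)\le D(P\|Q).$$
By Lemma 3, if $P\le\Lambda Q$ for all $P\in\mathcal P$, the scheme is $\rho$-secret as soon as $m\ge18\Lambda/\rho^2$.

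For the first claim, take a minimax $Q$ and a large $B$. For the second, average that $Q$ with the law $2^{-R_T^*}\sup_PP(w^T)$. Then $D(P\|Q)\le R_T+1$, and we may take $\Lambda=2^{R_T^*+1}$. ∎

Lemma 3 hides every function of $W^T$ from $Z^T$. Hence these schemes also have window leakage at most $\log(1+\rho^2|\mathcal W|^{N+1})$, by [9, Prop. 1].

Theorems 3.1(b) and 3.2 determine the least leakage about the key to within a factor $1-\eta$, uniformly in $T$ and in the $\alpha$-regular class. The following examples show the range of behaviour.

- For a known source, $R_T=R_T^*=0$. The buffer size need not grow with $T$.
- For Markov chains of order $r$ with a fixed initial state and transition probabilities at least $\alpha<1/|\mathcal W|$, both redundancies are asymptotic to $\frac12|\mathcal W|^r(|\mathcal W|-1)\log T$ [14], [17].
- For independent bits whose bias is an unknown 1-Lipschitz function of $k/T$ with values in $[1/4,3/4]$, $R_T$ is at least of order $T^{1/3}$. To see this, use in (2) that many independent bumps, each with height of order $T^{-1/3}$.
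- For independent bits whose biases vary arbitrarily in $\{p,1-p\}$, with $0<p<1/2$, we have $R_T=T(1-h(p))$. Secrecy must be supplied at a positive rate.

Neither hypothesis of Theorem 3.1 can simply be dropped. A class of deterministic sequences is not regular and satisfies (1) with no key, although its redundancy can be large. Nor can the window criterion replace (1) in this generality. Let $W^{N+1}$ be uniform bits and let $W_k=W_{k-N-1}\oplus\xi_k$, with $\xi_k$ i.i.d. of unknown bias in $[1/4,3/4]$. A periodic key of $N+1$ bits hides every window perfectly, yet $R_T\to\infty$.

## 4. Capacity of the Wiretap Channel with Side Information at Eve

Let $(S_i,E_i)$ be i.i.d. pairs on finite alphabets, with a known law and $H(S)>0$. Eve observes the $E_i$, while Alice and Bob do not. The message $W_k$ is the $k$th block of $\ell=\lfloor\tau n\rfloor$ source letters, and $\overline E_k$ is the corresponding block of side information.

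We discard letters of probability zero and assume that $S$ and $E$ have *no common part* [18]. This means that the bipartite graph joining $s$ to $e$ when $p(s,e)>0$ is connected.

**Definition 4.1.** The rate $\tau$ is achievable if, for every $N\ge0$, every $\epsilon>0$ and all large $n$, there is a scheme with $B=0$ and $T=\infty$ such that, for all large $k$,
$$\Pr(\widehat W_k\ne W_k)\le\epsilon,\qquad \tfrac1n I(W_{k-N}^k;Z^k\mid\overline E^k)\le\epsilon. \tag{5}$$

**Theorem 4.1.** *Let the channel be degraded with $C_s>0$, and let $S$ and $E$ have no common part. The supremum of the achievable rates is*
$$\tau^*=\max_{p(x)}\min\left\{\frac{I(X;Y)}{H(S)},\ \frac{I(X;Y)-I(X;Z)}{I(S;E)}\right\},$$
*where the second ratio is read as $\infty$ if $I(S;E)=0$. The converse uses only $N=0$. The direct part holds in the strong sense, without the factor $1/n$ in (5).*

For example, let the source be uniform bits, each known to Eve independently with probability $\beta<1$. If one input law attains both $C$ and $C_s$, then $\tau^*=\min\{C,C_s/\beta\}$. Shannon capacity survives exactly when $\beta\le C_s/C$, and $\tau^*\to C_s$ as $\beta\to1$.

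**Proof of the converse.** Fix $\gamma>0$. Put $O_k=(Z^k,\overline E^{k-1})$ and $\nu=1+\epsilon\ell\log|\mathcal S|$. For large $k$, Fano's inequality gives $H(W_k|\widehat W_k)\le\nu$.

The chain $O_k-W_k-\overline E_k$ is Markov, and $I(W_k;O_k|\overline E_k)=I(W_k;Z^k|\overline E^k)\le n\epsilon$. Lemma 4 therefore gives $I(\overline E_k;O_k)\le\ell\gamma+c_\gamma n\epsilon$. Hence
$$I(\overline E_k;Y^k|\overline E^{k-1},Z^k)\ge I(\overline E_k;\widehat W_k)-I(\overline E_k;O_k)\ge\ell I(S;E)-\nu-\ell\gamma-c_\gamma n\epsilon .$$
By Lemma 2, the sum of the left side over $k\le T$ is at most $nT\,I(X;Y|Z)$, evaluated at the time-averaged input law. For the same law, independence of the messages gives
$$\sum_{k\le T}I(W_k;\widehat W_k)\le I(W^T;Y^T)\le nT\,I(X;Y).$$
For large $k$, each term on the left is at least $\ell H(S)-\nu$.

Divide both bounds by $nT$. Let $T\to\infty$, then $n\to\infty$, then $\epsilon\to0$, then $\gamma\to0$. By compactness, some input law satisfies $\tau H(S)\le I(X;Y)$ and $\tau I(S;E)\le I(X;Y|Z)$. ∎

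**Proof of the direct part.** We use the standard key distillation result, which follows from Slepian–Wolf coding and privacy amplification [19, Ch. 17]. Let $(A,\widehat A,Z')$ be a triple on finite alphabets, and let
$$r_1>H(A|\widehat A),\qquad 0<r_2<H(A|Z')-r_1 . \tag{6}$$
For $j$ independent copies, there are functions $M$ and $K'$ of $A^j$, of $\lceil jr_1\rceil$ and $\lfloor jr_2\rfloor$ bits, with two properties. First, $A^j$ can be recovered from $(M,\widehat A^j)$. Second, $K'$ is uniform and independent of $(M,Z'^j)$. The error probability in the first property and the total variation error in the second are exponentially small in $j$.

Let $0<\tau<\tau^*$. Choose $p(x)$ with
$$\tau H(S)<I(X;Y),\qquad \tau I(S;E)<I(X;Y)-I(X;Z).$$
If $I(S;E)=0$, such a law is obtained by mixing a law attaining $C$ with a small amount of one attaining $C_s$. Fix a sufficiently small $\gamma>0$.

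*One slot.* Reserve a first minislot of $n_1=\lceil\gamma n\rceil$ uses. The other $n_2=n-n_1$ uses carry $b=\lfloor n_2(I(X;Y)-\gamma)\rfloor$ bits. We use a constant composition code whose composition tends to $p(x)$ and whose maximal error tends to zero. Let $A$ be a uniform $b$-bit input to this code, $\widehat A$ Bob's estimate, and $Z'$ Eve's output. Then
$$H(A|\widehat A)=o(n),\qquad H(A|Z')\ge b-n_2I(X;Z)-o(n).$$

Alice encodes $W_k$ by a prefix codeword of length $\lceil-\log p(W_k)\rceil$ and fills it to $b$ bits with private random bits. If the codeword is too long, which has vanishing probability, she uses $b$ random bits instead. Call the result $U_k$. We have $H(W_k|U_k)=o(n)$ and $H(U_k|W_k)\ge b-\ell H(S)-1$. Also,
$$H(U_k|\overline E_k)\ge H(W_k|\overline E_k)+H(U_k|W_k)-H(W_k|U_k).$$
It follows that
$$\Delta:=b-H(U_k|\overline E_k)\le\ell I(S;E)+o(n).$$
For large $n$ we can therefore satisfy (6) with $r_1<n_1C$ and $r_2>\Delta$. Fix such an $n$.

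*Recycling.* After a finite preamble, group the slots into epochs $j=j_0,j_0+1,\dots$, where epoch $j$ has $j$ slots. It uses a key $K_j$ of $\lfloor(j-2)r_2\rfloor$ bits. The first two keys are sent in the preamble with a strongly secret wiretap code [19, Ch. 17].

Let $U^{(j)}$ be the concatenation of the words $U_k$ of epoch $j$. Slot by slot, Alice transmits
$$A^{(j)}=U^{(j)}\oplus G_j(K_j),$$
where $G_j$ is the generator of Lemma 5. After the epoch she applies key distillation to $A^{(j)}$, obtaining a public message $M_j$ and the key $K_{j+2}$. She sends $M_j$ with an ordinary channel code over the first minislots of epoch $j+1$. Bob then recovers $A^{(j)}$ and computes $K_{j+2}$ before it is needed.

*Secrecy.* Fix a window $V=W_{k-N}^k$ after the preamble, and let $\overline E$ denote all the side information. Let $O_j$ consist of Eve's outputs before epoch $j$, together with the public messages $M_i$ for $i<j$. Let $\eta_j$ be the total variation distance of the law of $((V,\overline E),O_j,K_j,K_{j+1})$ from the set of ideal laws. In an ideal law these four components are independent, $(V,\overline E)$ has its true law, and the keys are uniform.

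Given $(V,\overline E)$, the words $U_i$ of epoch $j$ are independent of each other and of $(O_j,K_j,K_{j+1})$. Moreover,
$$\log\bigl(2^{bj}p(U^{(j)}|V,\overline E)\bigr)\le b(N+1)+\sum_i\log\bigl(2^bp(U_i|\overline E_i)\bigr),$$
where the sum is over the slots of the epoch outside the window. Its terms are i.i.d. and bounded, with mean $\Delta\ge0$. By Hoeffding's inequality, the left side exceeds $j(\Delta+r_2)/2$ with probability exponentially small in $j$, uniformly in $k$.

Start epoch $j$ from an ideal law, and apply Lemma 5 conditionally on $(V,\overline E)$. Then $A^{(j)}$ is exponentially close to being uniform and independent of $(V,\overline E,O_j,K_{j+1})$. Replace it by an exactly uniform, independent word. Eve's new observations and $K_{j+2}$ are now generated from $O_j$, this word and independent noise. Key distillation restores an ideal law, up to another exponentially small error. Thus, for some $c>0$ and all large $j$,
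$$\eta_{j+1}\le\eta_j+2^{-cj}.$$
With a large $j_0$ and a long preamble, $\sup_j\eta_j$ is as small as we wish, uniformly in $k$. Since $V$ takes values in a fixed finite set, uniform continuity of conditional entropy gives $I(V;Z^k|\overline E^k)\le\epsilon$.

*Reliability.* The same argument shows that every $A^{(j)}$ is as close to uniform as we wish. Bob's computation of $K_{j+2}$ does not use his earlier keys, so it fails with uniformly small probability. The only other errors in a slot come from the channel code and from an overlong source codeword. Both have vanishing probability as $n\to\infty$. ∎

## 5. Finite Key Buffer with Decoding Errors

Suppose now that $C_s=0$, so the buffer cannot be refilled. Let $\mathcal P_\alpha$ be the class of i.i.d. messages whose probabilities are all at least $\alpha$, where $0<\alpha<1/|\mathcal W|$. Put $d=|\mathcal W|-1\ge1$. For this class the window criterion suffices for a converse, and we can find the effect of decoding errors.

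**Theorem 5.1.** *Let $\mathcal P=\mathcal P_\alpha$ and $0<\epsilon\le1$. Suppose that $T_1=\min\{T,\delta^{-2}\}$ is finite.*

*(a) If $C_s=0$, every scheme with error $\delta$ and $I_P(W_k;Z^k)\le\epsilon$ for all $k\le T$ and $P\in\mathcal P_\alpha$ has*
$$B\ge\left(\tfrac d2-c\sqrt\epsilon\right)\log T_1-c' .$$

*(b) On the noiseless channel with $n$ sufficiently large, there is a scheme with error $\delta$, window leakage at most $\epsilon$ for all $k\le T$ and $P\in\mathcal P_\alpha$, and*
$$B\le\tfrac d2\log T_1+c'' .$$

*Here $c$ depends only on $(d,\alpha)$, $c'$ on $(d,\alpha,\epsilon)$, and $c''$ on $(d,\alpha,\epsilon,N)$.*

For $T=\infty$ and small $\epsilon$, the required buffer thus has about $d\log(1/\delta)$ bits as $\delta\to0$. Both requirements are imposed from the first slot onwards.

**Proof.** (a) Since $I(X;Y|Z)=0$ for every input law, Eve can simulate Bob's outputs. We may therefore replace $Z$ by $Y$.

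Parametrize the source by the vector $\theta$ of its first $d$ probabilities. Let $\Theta$ have density
$$\pi(\theta)\propto\exp\bigl(-1/(r^2-|\theta-\theta_0|^2)\bigr)$$
on a small ball in $\mathcal P_\alpha$ around the uniform law $\theta_0$. Work in nats, and put
$$a_k=I(K;Z_k|Z^{k-1},\Theta),\qquad \zeta_k=\nabla_\theta\ln p_\Theta(Z_k|Z^{k-1}).$$
Let $T_2=\lfloor\min\{T,\delta^{-(2-\sqrt\epsilon)}\}\rfloor$. Lemma 6 gives a $k_0$, depending only on $(d,\alpha,\epsilon)$, such that
$$ka_k\ge\tfrac d2-\sqrt\epsilon\,(1+2\|\zeta_k\|_2),\qquad k_0\le k\le T_2. \tag{7}$$

The $\zeta_k$ are martingale differences, and processing cannot increase Fisher information. The Fisher information matrix of one message has trace at most $2d/\alpha$. Hence $\sum_{i\le k}\|\zeta_i\|_2^2\le2dk/\alpha$, and so $\sum_{i\le k}\|\zeta_i\|_2\le k\sqrt{2d/\alpha}$. Summation by parts gives
$$\sum_{k\le T_2}\frac{\|\zeta_k\|_2}{k}\le\sqrt{2d/\alpha}\,(1+\ln T_2).$$
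Now divide (7) by $k$ and sum. The claim follows from $\sum_ka_k\le B\ln2$ and $\ln T_2\ge(1-\sqrt\epsilon/2)\ln T_1-1$.

(b) Apply Lemma 7 with $t=\lceil\max\{c_1^2,4/\alpha\}\,T_1\rceil$. It gives a causal modification $\widetilde W$ of the messages and a law $Q$. If $T_1=T$, no message is changed. Otherwise each is changed with probability at most $\delta$. Alice sends $\widetilde W$ by the decoy scheme with law $Q$, and Bob outputs it.

Let $V=W_{k-N}^k$, and let $\widetilde P$ be the law of $\widetilde W^k$. Given $V=v$, the density $L_v$ of $\widetilde W^k$ with respect to $Q$ is at most $\alpha^{-(N+1)}\widetilde P/Q$. The density of $Z^k$ with respect to $Q^{\otimes m}$ is the average of $L_v$ over the $m=2^B$ streams. Divergence in nats is at most the variance of this density. By Lemma 7,
$$I(V;Z^k)\le c_1t^{d/2}\alpha^{-2(N+1)}2^{-B}\log e .$$
The stated $B$ makes this at most $\epsilon$. ∎

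## 6. Conclusions

In the settings studied here, recycling keys costs the information about the source that Eve has and the legitimate users lack. For a regular class under criterion (1), this is the minimax redundancy. For memoryless side information with no common part, it is $I(S;E)$ per letter, which gives the sliding-window capacity of the degraded channel.

Some questions remain open. For a general class, our bounds on the buffer size, unlike those on the leakage about the key, leave the gap between $R_T$ and $R_T^*$. The decoy scheme makes no attempt to save transmission rate. We have also not found the capacity in Section 4 for channels that are not degraded.

## 7. Appendix: Proofs of Lemmas

**Lemma 1.** *In the setting of Theorem 3.1, with $\eta<1$, inequality (3) holds.*

**Proof.** Work in nats. Let $\phi(x)=x+e^{-x}-1\ge0$. For $L>1$, let $\psi(x)=\min\{x,L\}$. We have $\phi(x)\ge x^2/2$ for $x\le0$ and $\phi(x)\ge x^2/(2+x)$ for $x\ge0$. Therefore
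$$\psi(x)^2\le(L+2)\phi(x),\qquad \mathbf 1\{x>L\}\le\frac{\phi(x)}{L-1}. \tag{8}$$
Also, $y-1-\ln y\ge(y-1)^2/(2\max\{1,y\})$ for $y>0$. So whenever $e^{-x}\in[\alpha,1/\alpha]$,
$$(1-e^{-x})^2\le\frac2\alpha\,\phi(x),\qquad \phi(x)\le\frac1\alpha. \tag{9}$$

Fix $k$. With every probability conditioned also on $Z^{k-1}$, define
$$a=\ln\frac{p(Z_k|\Theta,W^{k-1})}{p(Z_k|\Theta)},\quad b=\ln\frac{p(Z_k|\Theta,W^{k-1})}{p(Z_k|W^{k-1})},\quad i=\ln\frac{p(Z_k|\Theta)}{p(Z_k)},\quad j=\ln\frac{p(Z_k|W^{k-1})}{p(Z_k)}.$$
Then $i-j=b-a$. The sums over $k$ of $\mathbb Ei$ and $\mathbb Ej$ are $F$ and $J$. Each of these four variables $x$ satisfies $\mathbb Ee^{-x}\le1$, and hence $\mathbb E\phi(x)\le\mathbb Ex$.

Let $Q$ be the marginal law of $W^T$, and put
$$f=1-\frac{Q(W_k|W^{k-1})}{P_\Theta(W_k|W^{k-1})},\qquad g=1-e^{-b}.$$
By regularity, the ratio in $f$ lies in $[\alpha,1/\alpha]$, and $\mathbb E[f|\Theta,W^{k-1}]=0$. Applying (1) for each value of $\Theta$, and then (9), gives
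$$\bigl\|\mathbb E[f|\Theta,Z^k]\bigr\|_2^2\le\rho^2\,\mathbb Ef^2\le\frac{2\rho^2}{\alpha}I(\Theta;W_k|W^{k-1}). \tag{10}$$

The encoder is causal and does not depend on $\Theta$. Thus the numerator and denominator in $b$ are obtained by passing $P_\Theta(\cdot|W^{k-1})$ and $Q(\cdot|W^{k-1})$ through the same kernel $p(z_k|w^k,z^{k-1})$. They have the same support, and $e^{-b}\in[\alpha,1/\alpha]$. Bayes' rule now gives
$$g=\mathbb E[f\mid\Theta,W^{k-1},Z^k],\qquad \mathbb E[g\mid W^{k-1},Z^k]=0 .$$
Consequently
$$\mathbb E\phi(b)=\mathbb Eb,\qquad \mathbb E[g\psi(i)]=\mathbb E[f\psi(i)],\qquad \mathbb E[g\psi(j)]=0. \tag{11}$$

Since $\phi$ is convex and $\phi'(b)=g$,
$$\phi(b)-\phi(a)\le g(b-a)=g(i-j).$$
Write $\psi(i)-\psi(j)=\lambda(i-j)$ with $\lambda\in[0,1]$, taking $\lambda=1$ when $i,j\le L$. Multiply the last inequality by $\lambda$, and bound the remainder using $\phi(a)\ge0$ and (9). This gives
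$$\phi(b)-\phi(a)\le g\bigl(\psi(i)-\psi(j)\bigr)+\frac1\alpha\bigl(\mathbf 1\{i>L\}+\mathbf 1\{j>L\}\bigr).$$
Take expectations and use (8), (10), (11) and the Cauchy–Schwarz inequality:
$$\mathbb Ei-\mathbb Ej\le\rho\sqrt{\frac{2(L+2)}\alpha\,I(\Theta;W_k|W^{k-1})\,\mathbb Ei}+\frac{\mathbb Ei+\mathbb Ej}{\alpha(L-1)}.$$
Summing over $k$ and applying Cauchy–Schwarz again,
$$F-J\le\rho\sqrt{\frac{2(L+2)}{\alpha}RF}+\frac{F+J}{\alpha(L-1)}. \tag{12}$$

If $J\ge F$, there is nothing to prove. Otherwise $J<F\le R$. Put $u=(\rho/\alpha)^{2/3}<1/4$ and $L=1+1/(\alpha u)$. Then $L+2\le2/(\alpha u)$, so each term on the right of (12) is at most $2uR$. ∎

The next lemma is a sequential version of the usual converse for key agreement [20], [21].

**Lemma 2.** *Let $D_1,\dots,D_T$ be finite random variables such that $D^T-X^T-(Y^T,Z^T)$ is a Markov chain. With $X$ distributed according to the time-averaged input law,*
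$$\sum_{k\le T}I(D_k;K,Y^k|D^{k-1},Z^k)\le B+nT\,I(X;Y|Z).$$

**Proof.** Put $\Phi_k=H(K,Y^k|D^k,Z^k)$, so that $\Phi_0=B$. Then
$$\Phi_k+I(D_k;K,Y^k|D^{k-1},Z^k)=H(K,Y^k|D^{k-1},Z^k)\le\Phi_{k-1}+H(Y_k|Z_k).$$
Subadditivity and concavity of conditional entropy give $\sum_kH(Y_k|Z_k)\le nT\,H(Y|Z)$. Memorylessness gives
$$\Phi_T\ge H(Y^T|X^T,D^T,Z^T)=nT\,H(Y|X,Z).$$
Summing the first display over $k$ proves the claim. ∎

**Lemma 3.** *In the decoy scheme with $m\ge4$ and $P\le\Lambda Q$, every $f(W^T)$ with mean zero under $P$ satisfies*
$$\|\mathbb E[f|Z^T]\|_2^2\le\frac{18\Lambda}m\|f\|_2^2 .$$

**Proof.** Let $L_\kappa$ and $f_\kappa$ be the values of $P/Q$ and $f$ on stream $\kappa$. Let $\overline L$ and $\overline F$ be the averages over $\kappa$ of $L_\kappa$ and $L_\kappa f_\kappa$. The left side equals $\mathbb E_Q[\overline F^2/\overline L]$, where the streams are now i.i.d. with law $Q$ and $0/0=0$.

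The event $\overline L\ge1/2$ contributes at most $2\,\mathbb E_Q\overline F^2\le2\Lambda\|f\|_2^2/m$. On its complement, use $\overline F^2/\overline L\le\frac1m\sum_\kappa L_\kappa f_\kappa^2$. By symmetry and independence, that contribution is at most
$$\|f\|_2^2\,\Pr\Bigl(\frac1m\sum_{\kappa\ge2}L_\kappa<\frac12\Bigr).$$
The variable in this probability has mean at least $3/4$ and variance at most $\Lambda/m$. Chebyshev's inequality bounds the probability by $16\Lambda/m$. ∎

The next lemma is a form of the Gács–Körner theorem [18].

**Lemma 4.** *Let $S$ and $E$ have no common part. For every $\gamma>0$ there is a $c_\gamma$ such that, for every $\ell$ and every Markov chain $O-S^\ell-E^\ell$,*
$$I(O;E^\ell)\le\ell\gamma+c_\gamma I(O;S^\ell|E^\ell).$$

**Proof.** For a law $q$ on $\mathcal S$, let $q_E$ be its image under $p(e|s)$. The difference $D(q\|p_S)-D(q_E\|p_E)$ is continuous and nonnegative. It vanishes only if $q/p_S$ agrees on any two letters with a common neighbour. By connectedness this forces $q=p_S$. Compactness therefore gives a $c_\gamma$ with
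$$D(q_E\|p_E)\le\gamma+c_\gamma\bigl[D(q\|p_S)-D(q_E\|p_E)\bigr]\quad\text{for all }q.$$
Averaging over the conditional laws of $S$ given $O$ proves the case $\ell=1$.

In general, apply this case to $O_i=(O,S^{i-1})$. Then use
$$I(O;E^\ell)=\sum_iI(O,E^{i-1};E_i)\le\sum_iI(O_i;E_i),$$
$$I(O;S^\ell|E^\ell)=\sum_i\bigl[H(S_i|E_i)-H(S_i|O_i,E^\ell)\bigr]\ge\sum_iI(O_i;S_i|E_i).\qquad∎$$

The use of small-bias pads in the next lemma is from [7] and [8].

**Lemma 5.** *For all positive integers $s,a$ there is a map $G:\{0,1\}^s\to\{0,1\}^a$ with the following property. Let $U$ have law $p$ on $\{0,1\}^a$, and let $K$ be uniform and independent of $U$. For every $D$, the total variation distance of $U\oplus G(K)$ from uniform is at most*
$$\Pr\{2^ap(U)>2^D\}+a\,2^{D/2-\lfloor s/2\rfloor}.$$

**Proof.** By [22], there is a $G$ for which every nontrivial Fourier coefficient of the law of $G(K)$ has modulus at most $\beta=a2^{-\lfloor s/2\rfloor}$.

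Let $p'$ be the restriction of $p$ to $\{p\le2^{D-a}\}$. Its Euclidean norm is at most $2^{(D-a)/2}$. By Parseval's identity and Cauchy–Schwarz, its convolution with the law of $G(K)$ is within $\beta2^{D/2}$, in $\ell_1$ norm, of the uniform measure of the same mass. The rest of $p$ contributes at most its own mass. ∎

The next proof adapts the integration by parts behind the van Trees inequality [23]. We apply it to decryption with a resampled key.

**Lemma 6.** *In the setting of the proof of Theorem 5.1(a), inequality (7) holds.*

**Proof.** All $O$ and $o$ terms refer to $k\to\infty$, uniformly over the schemes and the values of $\delta$ for which $k\le T_2$. In this range $\delta\le k^{-1/(2-\sqrt\epsilon)}$. We may assume $a_k\le d/k$, since otherwise (7) is immediate.

Let $\mathbf e_w\in\mathbb R^d$ be the unit vector of the letter $w$, with $\mathbf e_w=0$ for the last letter. Put
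$$v=\mathbf e_{W_k}-\Theta,\qquad \widehat v=\mathbf e_{\widehat W_k}-\Theta,\qquad \Sigma=\nabla_\theta\ln\bigl[\pi(\Theta)p_\Theta(K,Z^{k-1})\bigr].$$
The vectors $v$, $\widehat v$ and $v-\widehat v$ have length at most $\sqrt2$. Given $(\Theta,K,Z^{k-1})$, the vector $v$ has mean zero and covariance $\mathcal J^{-1}$, where $\mathcal J$ is the Fisher information matrix of one message.

The vector $\Sigma$ is the conditional expectation of $\nabla\ln\pi(\Theta)+\sum_{i<k}\nabla\ln p_\Theta(W_i)$ given $(\Theta,K,Z^{k-1})$. The first term has all moments. Given $\Theta$, the others are i.i.d., bounded and centred. By Jensen's inequality, for each fixed $q\ge2$,
$$\|\Sigma\|_q=O(\sqrt k),\qquad \mathbb E(\Sigma\cdot v)^2=\mathbb E[\Sigma^{\mathsf T}\mathcal J^{-1}\Sigma]\le kd+O(1). \tag{13}$$

Let $\mathbb E'$ refer to the law of $(\Theta,K,Z^k)$ with density
$$\pi(\theta)\,p_\theta(\kappa,z^{k-1})\,p_\theta(z_k|z^{k-1}).$$
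The divergence of the true law from this one is $a_k$. The two laws have the same marginals on $(\Theta,K,Z^{k-1})$ and on $(\Theta,Z^k)$. Since $\sum_i\partial\widehat v_i/\partial\theta_i=-d$, integration by parts gives
$$\mathbb E'[(\Sigma+\zeta_k)\cdot\widehat v]=d. \tag{14}$$

Compare $\mathbb E'[\widehat v|\Theta,Z^k]$ successively with $\mathbb E[\widehat v|\Theta,Z^k]$, with $\mathbb E[v|\Theta,Z^k]$, and with zero. Use Pinsker's inequality in the first and last steps, and the error bound in the middle step. This gives
$$\bigl\|\mathbb E'[\widehat v|\Theta,Z^k]\bigr\|_2\le\sqrt{2a_k}+\sqrt{2\delta}+\sqrt{2\epsilon}\le2\sqrt\epsilon$$
for large $k$. As $\zeta_k$ is a function of $(\Theta,Z^k)$, (14) yields
$$\mathbb E'[\Sigma\cdot\widehat v]\ge d-2\sqrt\epsilon\,\|\zeta_k\|_2. \tag{15}$$

Now let $u=-k^{-1}(\Sigma\cdot\widehat v)\,\mathbf 1\{|\Sigma|\le k^{3/4}\}$, so that $|u|\le\sqrt2\,k^{-1/4}$. The variational formula for divergence gives
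$$a_k\ge\mathbb E\ln(1+u)-\mathbb E'u\ge\mathbb Eu-\bigl(\tfrac12+o(1)\bigr)\mathbb Eu^2-\mathbb E'u. \tag{16}$$
We estimate the three terms.

- With $v$ in place of $\widehat v$, the mean of $u$ would be zero. Hölder's inequality with $q>2/\sqrt\epsilon$ therefore gives $k|\mathbb Eu|=O(\sqrt k\,\delta^{1-1/q})=o(1)$.
- By (13), $k^2\,\mathbb Eu^2\le kd+O(1)+O(k\sqrt\delta)$. Hence $k\,\mathbb Eu^2\le d+o(1)$.
- The truncation changes the left side of (15) by $O(k^{-9/4}\,\mathbb E|\Sigma|^4)=o(1)$. Hence $-k\,\mathbb E'u\ge d-2\sqrt\epsilon\,\|\zeta_k\|_2-o(1)$.

Substituting in (16), we get $ka_k\ge d/2-2\sqrt\epsilon\,\|\zeta_k\|_2-o(1)$. This proves (7). ∎

The last lemma uses the independence of randomized sequential ranks, as in conformal prediction [24].

**Lemma 7.** *There is a constant $c_1=c_1(d,\alpha)$ with the following property. For each integer $t\ge4/\alpha$ there are a causal randomized map $W\mapsto\widetilde W$ and a law $Q$ on infinite sequences such that $\widetilde W^t=W^t$ and, for every source in $\mathcal P_\alpha$ and every $k$,*
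$$\Pr(\widetilde W_k\ne W_k)\le c_1t^{-1/2},\qquad \sum_{w^k}\frac{\widetilde P(w^k)^2}{Q(w^k)}\le c_1t^{d/2}.$$
*Here $\widetilde P$ is the law of $\widetilde W$.*

**Proof.** Order $\mathcal W$. For a law $q$ on it, partition $[0,1)$ into consecutive intervals $I_q(w)$ of length $q(w)$. Let $p$ be the true law, and let $\widehat p$ be the empirical law of $W^t$.

After slot $t$, Alice privately draws a pool of $s=\lfloor\alpha t/2\rfloor$ independent letters from $\widehat p$. In each slot $k>t$ she adds $W_k$ to the pool, whose empirical law becomes $p_k$. She draws $U_k$ uniformly from $I_{p_k}(W_k)$ and defines $\widetilde W_k$ by $U_k\in I_{\widehat p}(\widetilde W_k)$.

Under $Q$, the first $t$ letters have probability $\widehat p^{\,\otimes t}(w^t)/\Lambda_t$, where the normalizing constant satisfies $\Lambda_t=O(t^{d/2})$ [14]. The later letters are i.i.d. with law $\widehat p$.

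*Errors.* Let $p_t$ denote the empirical law of the initial pool. With $\ell_1$ distances, put
$$\Delta=|p_{k-1}-p|_1+|\widehat p-p|_1+1/s.$$
The endpoints of $I_{p_k}(w)$ and $I_{\widehat p}(w)$ differ by at most $\Delta$, and $p_k(w)\ge\alpha-\Delta$. So the conditional probability of $\widetilde W_k\ne W_k$ is at most $4\Delta/\alpha$. This bound is trivial when $\Delta>\alpha/2$.

The pool consists of $s$ samples from $\widehat p$ and further samples from $p$. The usual variance bound for empirical laws gives $\mathbb E\Delta=O(t^{-1/2})$, uniformly in $k$.

*Second moment.* By data processing it suffices to take $k\ge t$. Condition on $W^t=w^t$, and suppose first that the initial pool is drawn from $p$ instead of $\widehat p$. By exchangeability, $W_i$ then has law $p_i$ given $p_i$ and all the later pairs $(W_j,U_j)$. So $U_i$ is uniform and independent of the later $U_j$. The $U_i$ are therefore i.i.d. uniform, and $\widetilde W_{t+1}^k$ has exactly the law $Q(\cdot|w^t)$.

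The actual procedure differs only in the law of the initial pool. Data processing for the $\chi^2$ divergence gives
$$\sum_{w_{t+1}^k}\frac{\widetilde P(w_{t+1}^k|w^t)^2}{Q(w_{t+1}^k|w^t)}\le\bigl(1+\chi^2(\widehat p\|p)\bigr)^s\le e^{tD(\widehat p\|p)}=\frac{\widehat p^{\,\otimes t}(w^t)}{p^{\otimes t}(w^t)}.$$
Here $D$ is in nats, and we used $\chi^2(\widehat p\|p)\le|\widehat p-p|_1^2/\alpha\le2D(\widehat p\|p)/\alpha$. Multiply by $p^{\otimes t}(w^t)^2/Q(w^t)$ and sum over $w^t$. The result is at most $\Lambda_t$. ∎
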